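# The Complexity of Pattern Search for Strongly Monotone Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies methods that solve an $n$-dimensional symmetric cone complementarity problem (SCCP) from values of the implicit Lagrangian alone. The mapping is strongly monotone with modulus 1 and Lipschitz continuous with constant $\kappa$, and no bound on the variation of its Jacobian is assumed. The cost of a method is the worst-case number of evaluations needed to halve the merit value; the following powers of $\kappa$ hold up to factors $C^n\kappa^C$. The optimal cost is $\kappa^{n/2}$ for methods, deterministic or randomized, that learn nothing from a trial point above the initial merit value except that it is too high. These include pattern search with a descent test or a max-type nonmonotone test. A deterministic search that starts uphill lowers the cost to $\kappa^{n/4}$. On second-order cones this is optimal among all deterministic methods, even those given all derivatives of the merit function. On every symmetric cone, deterministic methods need at least $\kappa^{n/5}$ values. In contrast, random search with the Metropolis test has expected cost polynomial in $n$ and $\kappa$.

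**Key words:** Symmetric cone complementarity problem, implicit Lagrangian, pattern search, nonmonotone, evaluation complexity.

## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of dimension $n\ge2$ with symmetric cone $\mathcal K$. The symmetric cone complementarity problem (SCCP) for a mapping $F:\mathbb V\to\mathbb V$ asks for a point $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

It contains the nonlinear, second-order cone and semidefinite complementarity problems. Fix $\alpha>1$ and let $(\cdot)_+$ be the projection onto $\mathcal K$. The implicit Lagrangian of Mangasarian and Solodov [15], carried over to symmetric cones by Kong, Tunçel and Xiu [13], is

$$\psi_\alpha(x,y):=\langle x,y\rangle+\frac1{2\alpha}\Big\{\|(x-\alpha y)_+\|^2-\|x\|^2+\|(y-\alpha x)_+\|^2-\|y\|^2\Big\}.$$

The merit function $\Psi_\alpha(\zeta):=\psi_\alpha(\zeta,F(\zeta))$ is nonnegative and vanishes exactly at the solutions of (1).

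For strongly monotone $F$, Mangasarian and Solodov [16] and Pan and Chen [19] minimize $\Psi_\alpha$ at a linear rate without the Jacobian of $F$. The method of [19] uses a nonmonotone test of the max type introduced by Grippo, Lampariello and Lucidi [9]. Both methods build their search direction from the vector $F(\zeta)$. Pan and Chen close their paper by proposing pattern search for the SCCP. Such a method sees only the scalar $\Psi_\alpha(\zeta)$, so it tests the premise of the merit function approach, that (1) can be handed to a general unconstrained solver.

Pattern search and its relatives are well understood for smooth objectives [5, 8, 12, 21, 22]. The complexity bounds depend on a Lipschitz constant of the gradient, which for $\Psi_\alpha$ involves the variation of the Jacobian of $F$. In that setting, the recent bound for nonmonotone direct search [2] has the same order as the bound for monotone search. For general Lipschitz objectives there are asymptotic convergence results [1], and randomization is known to be essential for finding Goldstein stationary points efficiently [3, 10, 14]. The hard functions in those lower bounds are not required to be merit functions of monotone problems.

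In this work we ask what can be guaranteed from the strong monotonicity modulus $\mu$ and the Lipschitz constant $L$ alone. With access to the vector $F(\zeta)$, these two numbers give a rate independent of $n$ [6]. With merit values only, the answer depends on two features of the method: whether it is randomized, and whether it uses values above $\Psi_\alpha(\zeta^0)$, where $\zeta^0$ is the starting point. A method that does not use such values is called *level-restricted*.

The table gives the number of evaluations needed to halve $\Psi_\alpha$ when $F$ is scaled so that $\mu=1$ and $L=\kappa$. The powers of $\kappa$ hold up to factors $C^n\kappa^C$, with $C$ depending only on $\alpha$.

| | level-restricted | unrestricted |
|---|---|---|
| deterministic | $\kappa^{n/2}$ on every cone | $\kappa^{n/4}$ on second-order cones; between $\kappa^{n/5}$ and $\kappa^{n/4}$ on every cone |
| randomized | $\kappa^{n/2}$ on every cone | polynomial in $n$ and $\kappa$ on every cone |

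Thus the max-type test does not improve the exponent of monotone pattern search. Searching above the initial level halves the exponent, and doing so at random removes the exponential dependence on $n$. The upper bounds rest on the direction of [19], which the methods cannot compute. We show that, up to a tilt, it is surrounded by descent steps over a relative width of order $\kappa^{-1/2}$, although the Lipschitz estimate gives only $\kappa^{-1}$.

Throughout, $B(z,r)$ is a closed ball, $|S|$ is the cardinality of $S$, and $F'$ is the Jacobian. The letter $C$ denotes positive constants that depend only on $\alpha$. We write $\Psi$ for $\Psi_\alpha$ and put $f:=\sqrt{\Psi}$.

## 2 Preliminaries

We use the trace inner product on $\mathbb V$; see [7] for Euclidean Jordan algebras. The unit element $e$ satisfies $B(e,1)\subset\mathcal K$. Since $\mathcal K$ is self-dual, $\|z\|^2=\|z_+\|^2+\|(-z)_+\|^2$, and hence

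$$2\alpha\,\psi_\alpha(x,y)=(\alpha^2-1)\|x\|^2+\|(x-\alpha y)_+\|^2-\|(\alpha x-y)_+\|^2. \tag{2}$$

For $0<\mu\le L$, let $\mathcal F(\mu,L)$ be the set of mappings $F:\mathbb V\to\mathbb V$ such that, for all $a,b$,

$$\langle F(a)-F(b),a-b\rangle\ge\mu\|a-b\|^2,\qquad \|F(a)-F(b)\|\le L\|a-b\|.$$

Because $\Psi$ changes when $F$ is rescaled, we keep both parameters and put

$$\kappa:=L/\mu,\qquad \ell:=\max\{1,L\},\qquad \theta:=\mu/\ell^2,\qquad \chi:=\ell^3/\mu,\qquad \rho:=(8\kappa)^{-1/2}.$$

Then $\chi=\kappa$ if $L=1$, and $\chi=\kappa^3$ if $\mu=1$. In all cases

$$\theta\le\min\{\mu,1/\ell\},\qquad \theta L^2\le\mu,\qquad \chi\theta=\ell,\qquad \chi\ge\max\{\kappa,\ell\}.$$

**Definition 2.1** *A value method knows $\mathcal K,\alpha,\mu,L$. It evaluates $\Psi$ at a given point $\zeta^0$, and then at points chosen from the earlier answers and, if it is randomized, from random numbers.*

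(a) *Its cost is the supremum, over $\zeta^0$ and $F\in\mathcal F(\mu,L)$, of the expected number of evaluations until it evaluates a point with $\Psi\le\Psi(\zeta^0)/2$.*

(b) *It is level-restricted if, at a point with $\Psi(\zeta)>\Psi(\zeta^0)$, it uses nothing but this inequality.*

Only evaluations are counted. By restarting, a method of cost $N$ reduces $\Psi$ by a factor $\varepsilon$ in at most $N\lceil\log_2(1/\varepsilon)\rceil$ expected evaluations.

A descent test and the max-type test of [9, 19] both reject every point above $\Psi(\zeta^0)$. A direct search with either test is therefore level-restricted, whatever its directions and stepsizes, provided it makes no further use of rejected values. The notion is close to the elitist black-box model of [4].

We need three elementary geometric facts.

**Lemma 2.1** (a) *A ball of radius $R$ contains at most $(1+2R/s)^n$ points with mutual distances at least $s$, and can be covered by at most that many balls of radius $s$.*

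(b) *If $u$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and $x\ne0$, then $\sin\angle(x,u)\le\vartheta$ with probability at most $\vartheta^{d-1}$.*

(c) *A uniform point of $B(0,1)\subset\mathbb V$ is within distance $\vartheta$ of a given line with probability at most $(2\vartheta)^{n-1}$.*

**Proof.** Part (a) is the usual comparison of volumes. In (b), $\sin^2\angle(x,u)$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$ on $(0,1)$. For $\vartheta\le 1$, substitute $y=\vartheta^2y'$ in its integral over $(0,\vartheta^2)$. For (c), let $V_d$ be the volume of the unit ball of $\mathbb R^d$. An inscribed double cone gives $V_n\ge2V_{n-1}/n$. The probability is therefore at most $2V_{n-1}\vartheta^{n-1}/V_n\le n\vartheta^{n-1}\le(2\vartheta)^{n-1}$. □

Kirszbraun's theorem [11] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. The next lemma makes such extensions smooth.

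**Lemma 2.2** (a) *Let $G$ be Lipschitz, $X$ finite and $\varepsilon>0$. There is a $C^\infty$ map with bounded second derivatives that agrees with $G$ on $X$ and is the sum of a mollification of $G$ and an $\varepsilon$-Lipschitz map.*

(b) *Let $\mathcal G$ be open and convex, and let $g$ be a $C^\infty$ function with $\nabla g\in\mathcal G$ everywhere. Let $g_1$ be $C^\infty$ near $x_1$, with $g_1(x_1)=g(x_1)$ and $\nabla g_1(x_1)\in\mathcal G$. Then $g$ can be changed in an arbitrarily small ball about $x_1$ so that it equals $g_1$ near $x_1$, remains $C^\infty$, and keeps its gradient in $\mathcal G$.*

**Proof.** (a) Correct a fine mollification at the points of $X$ by small multiples of fixed bump functions.

(b) Let $\eta_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. Put $\eta(x):=\eta_0(\varepsilon\ln(\|x-x_1\|/s))$ with $s$ small. The gradient of $g+\eta(g_1-g)$ is a convex combination of $\nabla g$ and $\nabla g_1$, plus $(g_1-g)\nabla\eta$. The last term is $O(\varepsilon)$ uniformly, so a small $\varepsilon$ suffices. □

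## 3 Properties of the function $\Psi_\alpha$

In this section and the next, $F\in\mathcal F(\mu,L)$; differentiability is not assumed. We first collect known facts.

**Lemma 3.1** *The SCCP (1) has a unique solution $\zeta^*$, and there is $A\ge1$, depending only on $\alpha$, such that:*

(a) $\langle\nabla_x\psi_\alpha,\nabla_y\psi_\alpha\rangle\ge0$ *on* $\mathbb V\times\mathbb V$;

(b) $A^{-1}\sqrt{\psi_\alpha}\le\|\nabla\psi_\alpha\|\le A\sqrt{\psi_\alpha}$, *and $\nabla\psi_\alpha$ is $A$-Lipschitz;*

(c) *$f$ is $A\ell$-Lipschitz, and $\|\zeta-\zeta^*\|\le A(\ell/\mu)f(\zeta)$ for all $\zeta$.*

**Proof.** Part (a) is from [13]; see also [19, Proposition 3.1(d)]. Put $r_t(x,y):=x-(x-ty)_+$. By [19, (13)],

$$\nabla_x\psi_\alpha=r_\alpha(y,x)-\alpha^{-1}r_\alpha(x,y),\qquad \nabla_y\psi_\alpha=r_\alpha(x,y)-\alpha^{-1}r_\alpha(y,x).$$

So $\nabla\psi_\alpha$ is an invertible linear image of the Lipschitz map $(r_\alpha(x,y),r_\alpha(y,x))$. By [19, Lemma 3.1], the quantities $\|r_\alpha(x,y)\|$, $\|r_\alpha(y,x)\|$, $\|r_1(x,y)\|$ and $\sqrt{\psi_\alpha(x,y)}$ are comparable, with constants depending only on $\alpha$. This gives (b).

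By (b), $\sqrt{\psi_\alpha}$ is $A/2$-Lipschitz. Since $\zeta\mapsto(\zeta,F(\zeta))$ is $\sqrt2\,\ell$-Lipschitz, $f$ is $A\ell$-Lipschitz. Existence, uniqueness and the bound $\|\zeta-\zeta^*\|\le\frac{1+L}{\mu}\|r_1(\zeta,F(\zeta))\|$ are [6, Theorem 2.3.3]. Enlarging $A$ completes (c). □

Write $p:=\nabla_x\psi_\alpha(\zeta,F(\zeta))$, $q:=\nabla_y\psi_\alpha(\zeta,F(\zeta))$ and

$$v:=q+\theta p.$$

Up to a positive factor, $-v$ is one of the directions of [19]. Define also

$$r(\zeta):=\frac{f(\zeta)}{32A^2\chi},\qquad \sigma(\zeta):=\frac{\mu f(\zeta)}{4A\ell},\qquad\text{so that}\qquad \sigma(\zeta)r(\zeta)\ge\frac{\Psi(\zeta)}{128A^3\chi^2}. \tag{3}$$

The next proposition is the basis of both deterministic algorithms. It gives a half-ball of descent steps whose centre does not depend on the base point or the stepsize.

**Proposition 3.1** *Let $\Psi(\zeta)>0$. There is a vector $u$ with $\|u\|\le\sqrt2$ and the following property. For every $a\in\mathbb V$ and $t>0$ with $\|a-\zeta\|+2t\le r(\zeta)$, there is $\xi\in\mathbb V$ such that*

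$$\Psi(a+t(u+w))\le\Psi(a)-\sigma(\zeta)t\qquad\text{whenever } \|w\|\le\rho \text{ and } \langle\xi,w\rangle\le0.$$

**Proof.** Take $p,q,v$ at $\zeta$ and put

$$\omega:=\big(\|q\|^2+\|p\|^2/\ell^2\big)^{1/2},\qquad u:=-v/\omega.$$

Then $\omega\ge f(\zeta)/(A\ell)$ and $\mu\omega^2=\mu\|q\|^2+\theta\|p\|^2$. Since $\theta\le1/\ell$, we have $\|u\|\le\sqrt2$. Lemma 3.1(a) gives

$$\|u\|\ge\|q\|/\omega,\qquad \langle p,u\rangle\le-\theta\|p\|^2/\omega. \tag{4}$$

Let $\|w\|\le\rho$, $b:=a+t(u+w)$ and $\Delta:=F(b)-F(a)$. Then $\|b-a\|\le2t$, so $a,b\in B(\zeta,r(\zeta))$. Integrating $\nabla\psi_\alpha$ along the segment from $(a,F(a))$ to $(b,F(b))$ yields

$$\Psi(b)-\Psi(a)\le t\langle p,u+w\rangle+\langle q,\Delta\rangle+4A\ell^2r(\zeta)t. \tag{5}$$

The last term is at most $\mu\omega t/8$. Split $q=-\omega(u+w)+\omega w-\theta p$. The three parts satisfy

$$\begin{aligned}
-\omega\langle u+w,\Delta\rangle&\le-\mu\omega t\|u+w\|^2,\\
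\omega\langle w,\Delta\rangle&\le\omega\langle w,F(a+tu)-F(a)\rangle+\omega Lt\|w\|^2,\\
-\theta\langle p,\Delta\rangle&\le\theta Lt\|p\|\,\|u+w\|\le\frac{\theta t}{2\omega}\|p\|^2+\frac{\mu\omega t}{2}\|u+w\|^2.
\end{aligned}$$

Insert these in (5), and use (4) together with $\|u+w\|^2\ge\|u\|^2+2\langle u,w\rangle$. We obtain

$$\Psi(b)-\Psi(a)\le-\frac{\mu\omega t}{2}+\langle\xi,w\rangle+\omega Lt\|w\|^2+\frac{\mu\omega t}{8},$$

where $\xi:=t(p-\mu\omega u)+\omega(F(a+tu)-F(a))$ does not depend on $w$. Since $L\rho^2=\mu/8$, the right side is at most $-\mu\omega t/4\le-\sigma(\zeta)t$ when $\langle\xi,w\rangle\le0$. □

Fix a maximal set $\mathcal Z\subset\mathbb V$ whose points have mutual distances at least $\rho/2$. Every ball of radius $\rho/2$ meets $\mathcal Z$, and hence so does every half-ball of radius $\rho$. This gives the form in which we use Proposition 3.1.

**Corollary 3.1** *Let $\zeta$ and $u$ be as in Proposition 3.1. If $t>0$ and $t(\|a\|+2)\le r(\zeta)$, then there is $b\in\mathcal Z$ with*

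$$\|b-a-u\|\le\rho,\qquad \Psi(\zeta+tb)\le\Psi(\zeta+ta)-\sigma(\zeta)t.$$

For the randomized algorithm we need a Poincaré-type inequality. The device of applying the divergence theorem to a descent field is taken from Zhang, Liang and Charikar [23]. Here the field $v$ is Lipschitz even when $\nabla\Psi$ is discontinuous.

**Proposition 3.2** *Let $f_0>0$, $T:=f_0/(64A^4n\chi)$ and $d\nu:=\exp(-f/T)\,d\zeta$. Every $C^1$ function $\varphi$ with compact support in $\{f>f_0/2\}$ satisfies*

$$\|\varphi\|_{L^2(\nu)}\le32A^3(T/\theta)\,\|\nabla\varphi\|_{L^2(\nu)}.$$

**Proof.** The Jacobian $F'$ exists almost everywhere. Where it does,

$$\begin{aligned}
\langle\nabla\Psi,v\rangle&=\langle p,q\rangle+\theta\|p\|^2+\langle q,F'q\rangle+\theta\langle q,F'p\rangle\\
&\ge\tfrac12\big(\mu\|q\|^2+\theta\|p\|^2\big)\ge\frac{\theta\Psi}{2A^2}.
\end{aligned}$$

The field $v$ is $2A\ell$-Lipschitz and $\|v\|\le2Af$. So, almost everywhere on $\{f>f_0/2\}$, the locally Lipschitz field $W:=v/f$ satisfies

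$$\|W\|\le2A,\qquad \langle\nabla f,W\rangle\ge\frac{\theta}{4A^2},\qquad \operatorname{div}W\le\frac{8nA^2\ell}{f_0}=\frac{\theta}{8A^2T}.$$

Hence $-\operatorname{div}(W\exp(-f/T))\ge\frac{\theta}{8A^2T}\exp(-f/T)$ there. Multiplying by $\varphi^2$ and integrating by parts gives

$$\frac{\theta}{8A^2T}\int\varphi^2d\nu\le\int2\varphi\langle\nabla\varphi,W\rangle\,d\nu\le4A\|\varphi\|_{L^2(\nu)}\|\nabla\varphi\|_{L^2(\nu)}.$$

This is the assertion. □

## 4 Monotone and nonmonotone search algorithms

We begin with an ordinary pattern search.

**Algorithm 4.1**

(Step 0) Choose $\zeta^0\in\mathbb V$ and set $k:=0$.

(Step 1) If $\Psi(\zeta^k)=0$, stop. Otherwise set $t:=r(\zeta^k)/2$.

(Step 2) Find $b\in\mathcal Z\cap B(0,2)$ with $\Psi(\zeta^k+tb)\le\Psi(\zeta^k)-\sigma(\zeta^k)t$.

(Step 3) Set $\zeta^{k+1}:=\zeta^k+tb$, $k:=k+1$, and go to Step 1.

**Theorem 4.1** *On every symmetric cone, Algorithm 4.1 is well defined and level-restricted, and its cost is at most $\chi^2(C\kappa)^{n/2}$.*

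**Proof.** Corollary 3.1 with $a=0$ supplies the point in Step 2, since $\sqrt2+\rho<2$. The pattern has at most $(1+8/\rho)^n$ points. By (3), each iteration multiplies $\Psi$ by at most $1-1/(256A^3\chi^2)$. □

A failed trial in Algorithm 4.1 is compared with one base point, so it tests one guess for the unknown vector $u$. If there are $m$ base points below a common threshold, a failed trial tests $m$ guesses at once. Creating the base points costs about $m$ evaluations, and balancing the two costs gives a square root. The saving is of the same kind as in Shanks's baby-step giant-step method [20].

The next algorithm keeps a population $P$ of base points, a set $Q$ of their successors, and a set $U$ of surviving guesses. Its first threshold lies above the current merit value, which is what makes the first population available. Put $\mathcal N(z):=\mathcal Z\cap B(z,2\rho)$, so that $|\mathcal N(z)|\le9^n$.

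**Algorithm 4.2**

(Step 0) Choose $\zeta^0\in\mathbb V$. Set $m:=\lceil\rho^{-n/2}\rceil$, $J:=\lceil24A^2\chi\rceil$ and $k:=0$.

(Step 1) If $\Psi(\zeta^k)=0$, stop. Otherwise set $r:=r(\zeta^k)$, $\sigma:=\sigma(\zeta^k)$, $t:=r/(3J)$ and

$$\tau_j:=\Psi(\zeta^k)+(J/2-j)\sigma t\qquad(0\le j\le J).$$

Let $P$ consist of $m$ points of $\mathcal Z\cap B(0,1)$. Set $U:=\mathcal Z\cap B(0,2)$, $Q:=\emptyset$ and $j:=0$.

(Step 2) If $|U|<2\cdot81^nm$, let $\zeta^{k+1}$ minimize $\Psi$ over the points $\zeta^k+(r/2)b$ with $b\in\mathcal N(d)$ and $d\in U$, and go to Step 5.

(Step 3) Call $(a,d)\in P\times U$ *open* if $\mathcal N(a+d)\cap Q=\emptyset$. Choose a ball of radius $\rho/5$ that contains $a+d$ for as many open pairs as possible, and let $S$ be the set of those pairs. Evaluate $\Psi(\zeta^k+tb)$ for all $b\in\bigcup_{(a,d)\in S}\mathcal N(a+d)$. If some values are at most $\tau_{j+1}$, add the corresponding points $b$ to $Q$. Otherwise delete from $U$ every $d$ that occurs in $S$.

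(Step 4) If $|Q|\ge9^nm$, replace $P$ by $m$ points of $Q$ that lie in a ball of radius 1, and set $Q:=\emptyset$, $j:=j+1$. If now $j=J$, set $\zeta^{k+1}:=\zeta^k+ta$ for some $a\in P$ and go to Step 5. Otherwise go to Step 2.

(Step 5) Set $k:=k+1$ and go to Step 1.

**Lemma 4.1** *Fix $k$. Let $u$ be given by Proposition 3.1 at $\zeta^k$, and let $d^*\in\mathcal Z\cap B(u,\rho/2)$. The choices of $P$ in Steps 1 and 4 are possible, and throughout iteration $k$:*

(a) *$P$ lies in a ball of radius 1, and every $a\in P$ satisfies $\|a\|\le1+3j$ and $\Psi(\zeta^k+ta)\le\tau_j$;*

(b) $d^*\in U$.

**Proof.** (a) The balls of radius $\rho/2$ about the points of $\mathcal Z\cap B(0,1)$ cover $B(0,1/2)$. There are therefore at least $\rho^{-n}$ such points, which is enough for Step 1. For $\|a\|\le1$, Lemma 3.1(c) and $A\ell t\le f(\zeta^k)$ give

$$\Psi(\zeta^k+ta)-\Psi(\zeta^k)\le3A\ell f(\zeta^k)t=12A^2(\ell^2/\mu)\sigma t\le J\sigma t/2.$$

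So (a) holds initially. Every point of $Q$ is within $2+2\rho\le3$ of $P$. Hence $Q$ lies in a ball of radius 4, which is covered by $9^n$ unit balls. The choice in Step 4 is thus possible, and it preserves (a).

(b) Initially $d^*\in U$, because $\sqrt2+\rho/2<2$. For $j<J$ and $a\in P$ we have $t(\|a\|+2)\le3Jt=r$. By Corollary 3.1 and part (a), the set $\mathcal N(a+d^*)$ contains a point $b$ with $\Psi(\zeta^k+tb)\le\tau_{j+1}$. So Step 3 never deletes $d^*$. □

**Theorem 4.2** *On every symmetric cone, each iteration of Algorithm 4.2 uses at most $\chi(C\kappa)^{n/4}$ evaluations, and*

$$\Psi(\zeta^{k+1})\le\Big(1-\frac1{768A^3\chi^2}\Big)\Psi(\zeta^k). \tag{6}$$

*Consequently $\{\zeta^k\}$ converges R-linearly to $\zeta^*$, and the cost is at most $\chi^3(C\kappa)^{n/4}$.*

**Proof.** Suppose the iteration ends in Step 2. Then Lemma 4.1(b) and Corollary 3.1, with $a=0$ and stepsize $r/2$, give a decrease of at least $\sigma r/2$. If it ends in Step 4, then $\Psi(\zeta^{k+1})\le\tau_J=\Psi(\zeta^k)-\sigma r/6$. In both cases (6) follows from (3), and R-linear convergence follows from Lemma 3.1(c). It remains to count the evaluations, which also shows that the iteration ends.

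On entering Step 3 we have $|Q|<9^nm$ and $|U|\ge2\cdot81^nm$. For fixed $a$, a point of $Q$ belongs to $\mathcal N(a+d)$ for at most $9^n$ values of $d$. Hence at least $m|U|/2$ pairs are open. Their sums lie in a ball of radius 3, which is covered by at most $H:=(31/\rho)^n$ balls of radius $\rho/5$. Therefore

$$|S|\ge\frac{m|U|}{2H}.$$

Two pairs in $S$ have different second components, since distinct points of $P$ are at distance at least $\rho/2>2\rho/5$.

The points $b$ in Step 3 lie in a ball of radius $11\rho/5$, so the step uses at most $10^n$ evaluations. It has two possible outcomes.

- It adds a point to $Q$. The point is new because the pairs in $S$ are open. This happens at most $J9^nm$ times.
- It multiplies $|U|$ by at most $1-m/(2H)$. Since initially $|U|\le(9/\rho)^n$, this happens at most $1+(2H/m)\,n\ln(9/\rho)$ times.

Step 2 uses at most $2\cdot729^nm$ evaluations, once. Finally, $m$ and $H/m$ are at most $(C\kappa)^{n/4}$, while $J$ and $\ln(9/\rho)$ are at most $C\chi$. The stated bounds follow. □

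Our last algorithm is a random search with the acceptance test of Metropolis et al. [17].

**Algorithm 4.3**

(Step 0) Given $\zeta^0$ with $f_0:=f(\zeta^0)>0$, set $T:=f_0/(64A^4n\chi)$, $\delta:=T/(A\ell)$ and $\zeta:=\zeta^0$.

(Step 1) Set $\zeta':=\zeta+(\delta/\sqrt n)\,\xi$, where the coordinates of $\xi$ in an orthonormal basis are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$.

(Step 2) With probability $\min\{1,\exp((f(\zeta)-f(\zeta'))/T)\}$, set $\zeta:=\zeta'$.

(Step 3) If $\Psi(\zeta)\le\Psi(\zeta^0)/2$, stop. Otherwise go to Step 1.

**Theorem 4.3** *On every symmetric cone, the cost of Algorithm 4.3 is at most $Cn^2\chi^2(\chi+\ln n)$.*

**Proof.** Let $\nu$ be as in Proposition 3.2, and let $\mathcal D:=\{f>f_0/\sqrt2\}$. Norms and inner products of functions are those of $L^2(\nu)$. Let $\phi$ be the density of the step $\zeta'-\zeta$. It is even, of class $C^1$, and supported in $B(0,\delta)$. A step changes $f$ by at most $T$, so every trial is accepted with probability at least $1/3$.

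We first bound the Dirichlet form from below. Let $\varphi$ be continuous with compact support in $\mathcal D$, and put

$$\bar\varphi(x):=\int\varphi(x+h)\phi(h)\,dh,\qquad E:=\iint\big(\varphi(x+h)-\varphi(x)\big)^2\phi(h)\,dh\,d\nu(x).$$

Jensen's inequality gives $\|\varphi-\bar\varphi\|^2\le E$. The density $\cos^2(\pi s/2)$ has Fisher information $\pi^2$. By independence, $\int(\partial_z\phi)^2/\phi=\pi^2n/\delta^2$ for every unit vector $z$. Since

$$\partial_z\bar\varphi(x)=-\int\big(\varphi(x+h)-\varphi(x)\big)\partial_z\phi(h)\,dh,$$

the Cauchy–Schwarz inequality gives $\|\nabla\bar\varphi\|^2\le\pi^2nE/\delta^2$. As $T\le f_0/64$, the support of $\bar\varphi$ lies in $\{f>f_0/2\}$. Proposition 3.2 now yields

$$\|\varphi\|\le\big(1+32\pi A^4\chi\sqrt n\big)\sqrt E. \tag{7}$$

The chain defined by Steps 1 and 2 is reversible with respect to $\nu$. Let $\mathcal P$ be its transition operator, killed on leaving $\mathcal D$. This is a self-adjoint contraction on $L^2(\mathcal D,\nu)$, and the bound on the acceptance probability gives $\langle\varphi,(I-\mathcal P)\varphi\rangle\ge E/6$. By (7) and density,

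$$0\le\tfrac12(I+\mathcal P)\le(1-\gamma)I,\qquad \gamma:=\frac1{Cn\chi^2}. \tag{8}$$

The first acceptance takes at most three trials on average. The accepted point has Lebesgue density at most $3(\sqrt n/\delta)^n$ and satisfies $f\le f_0+T$. Let $g$ be its density with respect to $\nu$, restricted to $\mathcal D$. Then

$$\|g\|^2\le3(\sqrt n/\delta)^n\exp(1+f_0/T).$$

By Lemma 3.1(c) and $\|x\|\ge n^{-1/2}\sum_i|x_i|$,

$$\nu(\mathcal D)\le\int\exp\Big(-\frac{\mu\|x\|}{A\ell T}\Big)dx\le\Big(\frac{2A\sqrt n\,\ell T}{\mu}\Big)^n.$$

Hence $\|g\|\,\nu(\mathcal D)^{1/2}\le\exp(Cn(\chi+\ln n))$.

The probability that the algorithm has not stopped $j$ trials after the first acceptance is $s_j:=\langle g,\mathcal P^j1\rangle$. This sequence is nonincreasing, so (8) gives

$$s_j\le2^{-j}\sum_{i=0}^j\binom ji s_i=\Big\langle g,\Big(\frac{I+\mathcal P}{2}\Big)^j1\Big\rangle\le\exp\big(Cn(\chi+\ln n)-\gamma j\big).$$

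Summing over $j$, and using $s_j\le1$, proves the theorem. □

A polynomial bound, with better dependence on $n$, can also be obtained by combining Proposition 3.1 with the gradient estimation method of Kornowski and Shamir [14]. The point of Theorem 4.3 is that the acceptance test alone suffices. If Step 2 is replaced by a descent test or a max-type test, Theorem 5.1 below applies.

## 5 Lower bounds

All hard mappings in this section are $C^\infty$ and have Lipschitz continuous Jacobians, as assumed in [19, Theorem 4.2]. The Lipschitz constant of the Jacobian depends on the method being tested. The theorems therefore concern bounds in terms of $\mu$ and $L$, and do not conflict with the theory for smooth objectives.

Put $\beta:=(\alpha^2-1)/(2\alpha)$. For a unit vector $c$, we write $x=sc+x_\perp$ with $s=\langle x,c\rangle$.

**Lemma 5.1** (a) *There is $\delta_0>0$, depending only on $\alpha,\mu,L$, with the following property. If $F\in\mathcal F(\mu,L)$ and $\|F(e)\|\le\delta_0$, then $\Psi(\zeta)=\beta\|F(\zeta)\|^2$ whenever $\|\zeta-e\|\le\delta_0$ or $\Psi(\zeta)\le\beta\delta_0^2$.*

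(b) *Let $\kappa\ge4$, and let $g$ be a $C^1$ function with $2\mu\le\langle\nabla g,c\rangle\le L/2$ and $\|(\nabla g)_\perp\|\le\sqrt{\mu L}$. Then $x\mapsto\frac L2x_\perp+g(x)c$ belongs to $\mathcal F(\mu,L)$.*

**Proof.** (a) If $\|x-e\|\le1/2$ and $\|y\|\le1/(2\alpha)$, then $x-\alpha y$ and $\alpha x-y$ lie in $\mathcal K$, and (2) gives $\psi_\alpha(x,y)=\beta\|y\|^2$. In particular, $f(e)=O(\delta_0)$ for small $\delta_0$. In both cases of the statement, $\|\zeta-e\|=O(\delta_0)$, by Lemma 3.1(c) in the second case. Hence $\|F(\zeta)\|=O(\delta_0)$, and the formula applies if $\delta_0$ is small.

(b) The Jacobian $M$ satisfies $\|M\|\le L/2+\sqrt{\mu L}\le L$, and

$$\langle Mx,x\rangle\ge\tfrac L2\|x_\perp\|^2+2\mu s^2-\sqrt{\mu L}\,|s|\,\|x_\perp\|\ge\tfrac L4\|x_\perp\|^2+\mu s^2\ge\mu\|x\|^2.$$

Integration along segments completes the proof. □

The first result shows that the exponent in Theorem 4.1 is sharp.

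**Theorem 5.1** *On every symmetric cone, every level-restricted method, deterministic or randomized, has cost at least $\frac14(\kappa/9)^{(n-1)/2}$.*

**Proof.** We may assume $\kappa\ge9$. Start at $\zeta^0=e$ and put $x:=\zeta-e$. For a unit vector $c$ and $\varepsilon>0$, let

$$F(\zeta):=\frac L2x_\perp+\Big[2\mu s-\sqrt{\mu L}\Big(\sqrt{\|x_\perp\|^2+\varepsilon^2}-\varepsilon\Big)-\delta_0\Big]c.$$

By Lemma 5.1, $F\in\mathcal F(\mu,L)$ and $\Psi(e)=\beta\delta_0^2$. If $\Psi(\zeta)\le\Psi(e)$, then $\|F(\zeta)\|\le\delta_0$. The bracket is then at least $-\delta_0$, which gives $\|x_\perp\|\le2\kappa^{-1/2}\|x\|+\varepsilon$. Thus every point of the initial level set satisfies

$$\|x\|<\varepsilon\sqrt\kappa\qquad\text{or}\qquad\sin\angle(x,c)\le3\kappa^{-1/2}. \tag{9}$$

Let $N:=\lfloor\frac12(\kappa/9)^{(n-1)/2}\rfloor$. Run the method for $N$ evaluations, reporting the value $\beta\delta_0^2$ at $e$ and "too high" everywhere else. The resulting random points do not depend on $c$ or $\varepsilon$.

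Draw $c$ uniformly and independently. By Lemma 2.1(b), the probability that one of these points other than $e$ satisfies (9) is at most $1/2+o(1)$ as $\varepsilon\downarrow0$. Outside this event all reports were correct, and the method needs more than $N$ evaluations. Averaging over $c$ and letting $\varepsilon\downarrow0$ shows that the cost is at least $(N+1)/2$. □

For deterministic methods we use a resisting oracle [18]: the answers are fixed first, and the mapping is chosen afterwards. The hidden direction must now avoid the differences of all pairs of trial points, which is why the exponent halves. The next theorem shows that Theorem 4.2 is sharp on the second-order cone

$$\mathcal K^n:=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}:\ x_0\ge\|\bar x\|\}.$$

**Theorem 5.2** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $\mu\ge1$ and $\kappa\ge6400\alpha^2$. For every deterministic method started at $0$, there is $F\in\mathcal F(\mu,L)$ such that none of the first*

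$$N:=\Big\lfloor\big(\kappa/(3600\alpha^2)\big)^{(n-2)/4}\Big\rfloor$$

*evaluated points satisfies $\Psi<\Psi(0)$. This holds even if each evaluation also returns all derivatives of $\Psi$ that exist at the point.*

**Proof.** We use the standard inner product of $\mathbb R^n$. This only divides $\Psi$ by 2 and leaves $\mathcal F(\mu,L)$ unchanged. Here $e=(1,0)$. Put

$$\Lambda:=8\alpha\mu,\qquad \vartheta:=20\alpha/\sqrt\kappa\le1/4,\qquad R(x):=\big(1+(1+\alpha^2)\|x\|^2\big)^{1/2}.$$

At a trial point $x^i$, answer as if $\Psi$ agreed near $x^i$ with

$$\Phi_i(x):=\beta\big[R(x)^2-2\Lambda R(x^i)\langle e,x-x^i\rangle\big].$$

This determines at most $N$ distinct points $x^i$, and $\Phi_i(x^i)\ge\beta$, the value reported at 0. It suffices to construct $F\in\mathcal F(\mu,L)$ with $\Psi=\Phi_i$ near each $x^i$.

*Choice of a direction.* For a unit vector $u\in\mathbb R^{n-1}$, put $c:=(1,u)/\sqrt2$ and $c':=(1,-u)/\sqrt2$. Suppose $h=(h_0,\bar h)\ne0$ and $\|h_\perp\|\le\vartheta\|h\|$. Then $\|\bar h\|\ge\|h\|/3$, and the component of $\bar h$ orthogonal to $u$ has norm at most $\vartheta\|h\|$. So $\sin\angle(\bar h,u)\le3\vartheta$. For uniform $u$ this has probability at most $(3\vartheta)^{n-2}\le N^{-2}$. Hence we can fix $u$ such that

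$$\|x^i_\perp-x^j_\perp\|>\vartheta\|x^i-x^j\|\qquad(i\ne j).$$

The assignment $x^i_\perp\mapsto\langle x^i,c\rangle$ is then $1/\vartheta$-Lipschitz. By Kirszbraun's theorem and Lemma 2.2(a), it extends to a smooth function $\gamma$ on $c^\perp$ with $\|\nabla\gamma\|\le2/\vartheta$.

*The component along $c$.* Define

$$g_0(x):=-\big(R(x)^2-\|x_\perp\|^2\big)^{1/2}=-\big(1+s^2+\alpha^2\|x\|^2\big)^{1/2},$$

$$g(x):=g_0(x)+\Lambda\big(s-\gamma(x_\perp)\big).$$

We have $\|\nabla g_0\|\le2\alpha$, $2\Lambda/\vartheta=0.8\sqrt{\mu L}$ and $\sqrt{\mu L}\ge80\alpha\mu$. Since $\mu\ge1$, the gradient of $g$ lies everywhere in the open convex set

$$\mathcal G:=\big\{\xi:\ 2\mu<\langle\xi,c\rangle<L/2,\ \ \|\xi_\perp\|<\sqrt{\mu L}\big\}.$$

Near $x^i$, put $g_i(x):=-(\Phi_i(x)/\beta-\|x_\perp\|^2)^{1/2}$. Then $g_i(x^i)=g_0(x^i)=g(x^i)$ and

$$\nabla g_i(x^i)=\nabla g_0(x^i)+\Lambda\frac{R(x^i)}{|g_0(x^i)|}\,e.$$

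The ratio lies in $[1,\sqrt2]$ and $e=(c+c')/\sqrt2$, so this gradient also lies in $\mathcal G$. By Lemma 2.2(b), we may modify $g$ so that $g=g_i$ near each $x^i$, with $\nabla g\in\mathcal G$ still.

*Hiding the other components.* We add a large multiple of $c'$ to the mapping. For $\varepsilon>0$, let

$$H(x,\tau,\varepsilon):=\psi_\alpha(x,y),\qquad y:=\varepsilon^{-1}c'+\tfrac L2x_\perp+\tau c.$$

Write $z=z_1c+z_2c'+\tilde z$ with $\tilde z$ orthogonal to $c$ and $c'$. If $z_1>0>z_2$, then $|z_0|<\|\bar z\|$, and the projection formula for $\mathcal K^n$ gives

$$\|z_+\|=\frac{z_0+\|\bar z\|}{\sqrt2}=z_1+\frac{\|\tilde z\|^2}{(z_1-z_2)+\sqrt{(z_1-z_2)^2+2\|\tilde z\|^2}}. \tag{10}$$

Apply this to $z=x-\alpha y$ and $z=\alpha x-y$, for $(x,\tau)$ near $(x^i,g_0(x^i))$ and small $\varepsilon$. There $-\tau>\alpha\|x\|$, so the two values $s-\alpha\tau$ and $\alpha s-\tau$ of $z_1$ are positive. Also, $z_1-z_2$ equals $\alpha/\varepsilon$ or $1/\varepsilon$ plus a linear function of $(x,\tau)$. The fraction in (10) therefore extends smoothly across $\varepsilon=0$ and vanishes there. By (2), $H$ extends smoothly as well, with

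$$H(x,\tau,0)=\frac{(\alpha^2-1)\|x\|^2+(s-\alpha\tau)^2-(\alpha s-\tau)^2}{2\alpha}=\beta\big(\|x_\perp\|^2+\tau^2\big).$$

Thus $H(x,g_i(x),0)=\Phi_i(x)$, and $\partial_\tau H\ne0$ at these points. The implicit function theorem gives smooth functions $g_{i,\varepsilon}$, on a fixed neighbourhood of $x^i$, such that

$$H(x,g_{i,\varepsilon}(x),\varepsilon)=\Phi_i(x),\qquad g_{i,\varepsilon}\to g_i\ \text{ in } C^1\ \text{ as }\varepsilon\to0.$$

Take fixed bump functions $\eta_i$, equal to 1 near $x^i$, with small disjoint supports. For small $\varepsilon>0$, the function $\hat g:=g+\sum_i\eta_i(g_{i,\varepsilon}-g_i)$ still has its gradient in $\mathcal G$. By Lemma 5.1(b),

$$F(x):=\varepsilon^{-1}c'+\tfrac L2x_\perp+\hat g(x)c$$

belongs to $\mathcal F(\mu,L)$. Its merit function equals $\Phi_i$ near each $x^i$, as required. □

This proof uses the $(n-2)$-dimensional family of extreme rays of $\mathcal K^n$. On an arbitrary cone, a construction in the interior gives a slightly smaller exponent.

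**Theorem 5.3** *There is an absolute constant $c_0>0$ such that, on every symmetric cone, every deterministic value method has cost at least $\frac12(c_0\kappa)^{(n-1)/5}$.*

**Proof.** For $z\in B(0,1)$, $0<\varepsilon\le1$ and $R\ge5$, put $\eta(x):=\max\{0,2-\|x\|/R\}$ and

$$G(x):=\begin{cases}\dfrac{x-z}{\max\{\varepsilon,\|x-z\|\}},&\|x\|\le R,\\[3mm]\dfrac{\|x\|}{R}\cdot\dfrac{x-\eta(x)z}{\|x-\eta(x)z\|},&\|x\|\ge R.\end{cases}$$

This map is continuous, and piecewise smooth on every line. It equals $x/R$ for $\|x\|\ge2R$, and

$$\|G(x)\|=\max\{1,\|x\|/R\}\qquad\text{if }\|x-z\|\ge\varepsilon. \tag{11}$$

For $R<\|x\|<2R$, differentiation gives $G'=I/R+O(R^{-2})$ with an absolute implied constant. Fix an absolute $R$ such that $\|G'-I/R\|\le1/(2R)$ there. Set $c_0:=1/(64(R+1)^3)$. We may assume $c_0\kappa\ge1$, and we put

$$\varepsilon:=(c_0\kappa)^{-1/5},\qquad \mu_0:=\frac{\varepsilon^4}{8(R+1)^3},\qquad L_0:=\frac2\varepsilon,\qquad \lambda:=\frac{2\mu}{\mu_0}.$$

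Then $4L_0/\mu_0=\kappa$.

Let $\Psi^0$ be the merit function of $F^0(\zeta):=(\lambda/R)(\zeta-e)$, and let $\delta>0$ be small, depending only on $\alpha,\mu,L$. Start the method at $e$ and report the values $\max\{\Psi^0(\zeta),\beta\lambda^2\delta^2\}$. None of them is below the value reported at $e$. Let $e+\delta x^i$ be the first $N\le\frac12\varepsilon^{-(n-1)}$ trial points. It suffices to find $F\in\mathcal F(\mu,L)$ for which these reports are correct.

Since $N\varepsilon^n+\frac12N^2\varepsilon^{2(n-1)}<1$, Lemma 2.1(c) lets us choose $z$ at distance at least $\varepsilon$ from every $x^i$, and at least $\varepsilon^2/2$ from every line through two of them. Let $h$ be a unit vector along such a line. We claim that, at the points of differentiability on the line,

$$\langle G'h,h\rangle\ge\varepsilon\|G'h\|^2,\qquad \langle G'h,h\rangle\ge2\mu_0.$$

For $\|x\|>R$, both inequalities follow from $\|G'-I/R\|\le1/(2R)$. For $\|x\|<R$, the matrix $G'$ is symmetric positive semidefinite with norm at most $1/\varepsilon$, which gives the first. The second holds because $\langle G'h,h\rangle$ equals $1/\varepsilon$ or $d^2/\|x-z\|^3$, where $d\ge\varepsilon^2/2$ is the distance from $z$ to the line.

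Integrate along the segment between two trial points. With $\Delta x:=x^i-x^j$ and $\Delta G:=G(x^i)-G(x^j)$, Jensen's inequality gives

$$\langle\Delta G,\Delta x\rangle\ge L_0^{-1}\|\Delta G\|^2+\mu_0\|\Delta x\|^2.$$

This implies $\|\Delta G-\frac{L_0+\mu_0}{2}\Delta x\|\le\frac{L_0-\mu_0}{2}\|\Delta x\|$. Applying Kirszbraun's theorem to $G-\frac{L_0+\mu_0}{2}I$ on $\{x^i\}$ yields a map in $\mathcal F(\mu_0,L_0)$ that agrees with $G$ at these points. Lemma 2.2(a) yields a smooth one, $\hat G\in\mathcal F(\mu_0/2,2L_0)$. Hence

$$F(\zeta):=\lambda\delta\,\hat G\big((\zeta-e)/\delta\big)$$

belong to $\mathcal F(\mu,L)$.

Finally we check the reports, applying Lemma 5.1(a) to $F$ and $F^0$. If $\|x^i\|\le2R$, the report is correct by (11). If $\|x^i\|>2R$, then $F=F^0$ at the trial point. Moreover $\Psi^0>\beta\lambda^2\delta^2$ there, since otherwise the lemma would give $\Psi^0=\beta\|F^0\|^2>4\beta\lambda^2\delta^2$. So the report is correct in this case too. □

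Taking $\mu=1$, so that $\chi=\kappa^3$, Theorems 4.1–4.3 and 5.1–5.3 give the table of Section 1. The cases excluded from Theorem 5.2 are absorbed by the factor $C^n\kappa^C$.

## 6 Conclusion

We have studied the pattern search question of [19] for strongly monotone Lipschitz SCCPs, with no bound on the variation of the Jacobian. For $\mu=1$, and up to factors $C^n\kappa^C$, the optimal cost of level-restricted methods is $\kappa^{n/2}$ on every symmetric cone. The optimal cost of deterministic methods is $\kappa^{n/4}$ on second-order cones. A polynomial cost requires both randomization and the use of values above the initial level, and the Metropolis test shows that these two ingredients suffice.

The deterministic exponent on other cones, including the nonnegative orthant, remains open between $n/5$ and $n/4$. We have not optimized the powers of $n$ and $\chi$ in Theorem 4.3. Also, Algorithm 4.2 saves evaluations but stores about $\kappa^{n/2}$ guesses, and we do not know whether its arithmetic can be reduced to the same order as its evaluations.

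## References

[1] C. Audet and J. E. Dennis, Jr., *Mesh adaptive direct search algorithms for constrained optimization*, SIAM Journal on Optimization, vol. 17, pp. 188-217, 2006.

[2] A. Ding, T. H. Tran and L. N. Vicente, *Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization*, arXiv:2609.11567, 2026.

[3] Y. Ding and Y.-X. Yuan, *Exponential deterministic query complexity of Goldstein stationarity*, arXiv:2609.38082, 2026.

[4] C. Doerr and J. Lengler, *Introducing elitist black-box models: When does elitist behavior weaken the performance of evolutionary algorithms?*, Evolutionary Computation, vol. 25, pp. 587-606, 2017.

[5] K. J. Dzahini, F. Rinaldi, C. W. Royer and D. Zeffiro, *Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms*, arXiv:2403.05322.

[6] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

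[7] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[8] S. Gratton, C. W. Royer, L. N. Vicente and Z. Zhang, *Direct search based on probabilistic descent*, SIAM Journal on Optimization, vol. 25, pp. 1515-1541, 2015.

[9] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM Journal on Numerical Analysis, vol. 23, pp. 707-716, 1986.

[10] M. I. Jordan, G. Kornowski, T. Lin, O. Shamir and M. Zampetakis, *Deterministic nonsmooth nonconvex optimization*, Conference on Learning Theory, 2023.

[11] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fundamenta Mathematicae, vol. 22, pp. 77-108, 1934.

[12] J. Konečný and P. Richtárik, *Simple complexity analysis of simplified direct search*, arXiv:1410.0390, 2014.

[13] L. C. Kong, L. Tunçel and N. H. Xiu, *Vector-valued implicit Lagrangian for symmetric cone complementarity problems*, Asia-Pacific Journal of Operational Research, vol. 26, pp. 199-233, 2009.

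[14] G. Kornowski and O. Shamir, *An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization*, Journal of Machine Learning Research, vol. 25, 2024.

[15] O. L. Mangasarian and M. V. Solodov, *Nonlinear complementarity as unconstrained and constrained minimization*, Mathematical Programming, vol. 62, pp. 277-297, 1993.

[16] O. L. Mangasarian and M. V. Solodov, *A linearly convergent derivative-free descent method for strongly monotone complementarity problems*, Computational Optimization and Applications, vol. 14, pp. 5-16, 1999.

[17] N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller and E. Teller, *Equation of state calculations by fast computing machines*, Journal of Chemical Physics, vol. 21, pp. 1087-1092, 1953.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

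[19] S.-H. Pan and J.-S. Chen, *An R-linearly convergent nonmonotone derivative-free method for symmetric cone complementarity problems*, Advanced Modeling and Optimization, vol. 13, no. 2, 2011.

[20] D. Shanks, *Class number, a theory of factorization, and genera*, Proceedings of Symposia in Pure Mathematics, vol. 20, pp. 415-440, 1971.

[21] V. Torczon, *On the convergence of pattern search algorithms*, SIAM Journal on Optimization, vol. 7, pp. 1-25, 1997.

[22] L. N. Vicente, *Worst case complexity of direct search*, EURO Journal on Computational Optimization, vol. 1, pp. 143-153, 2013.

[23] Y. Zhang, P. Liang and M. Charikar, *A hitting time analysis of stochastic gradient Langevin dynamics*, Conference on Learning Theory, 2017.
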